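# The Inexact Proximal Operator of Isotropic Total Variation Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods such as linear coupling tolerate an inexact proximal operator whose error vanishes quickly. To benefit from this, one needs an inner solver that reaches small errors cheaply. We study the standard example, isotropic total variation (TV) on a pixel grid. We show that a single TV proximal step on an $O(m)\times O(n)$ image, computed to inverse polynomial tolerance, solves an arbitrary dense $m\times n$ system of linear inequalities to inverse polynomial accuracy. More generally, this step is equivalent, up to logarithmic factors in running time, to linear programming with local constraints on a two-dimensional grid. We also prove an unconditional lower bound. Every finite-precision method built from local updates, global sums and arbitrarily weighted Laplacian solves needs $\widetilde\Omega(N^{1/7})$ steps to reach inverse polynomial tolerance on some images with $N$ pixels. No such method converges linearly at a rate independent of the image size.

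## 1 INTRODUCTION

We study the inner step of proximal methods for the composite problem

$$\min_{\mathbf X}\; f(\mathbf X)\stackrel{\text{def}}{=}g(\mathbf X)+\lambda\,\mathrm{TV}(\mathbf X),\tag{1}$$

where $\mathbf X$ is an image, $g$ is smooth and convex, and TV is the isotropic total variation. After rescaling, a Euclidean proximal step for (1) is the denoising problem of Rudin et al. [1992],

$$\min_{\mathbf X}\; Q(\mathbf X;\mathbf Y)\stackrel{\text{def}}{=}\tfrac12\|\mathbf X-\mathbf Y\|^2+\mathrm{TV}(\mathbf X).\tag{2}$$

Problem (2) is solved iteratively, which has made it a leading motivation for inexact proximal methods [Schmidt et al., 2011]. Zhou and Pan [2022] analyzed linear coupling [Allen-Zhu and Orecchia, 2017] in this setting. They showed that acceleration survives if the $k$-th error is $O(k^{-3-\delta})$ for convex $g$, or geometrically small for strongly convex $g$. They expect such errors to be affordable because the subproblem is strongly convex and should therefore be solvable at a linear rate. A good linear rate would make the inexact operator nearly as cheap as a closed-form one.

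Known solvers for (2) do not provide this.

- Methods with cheap iterations have bounds that are polynomial in the inverse tolerance [Beck and Teboulle, 2009, Chambolle and Pock, 2011]. The same holds when each iteration solves a Laplacian system [Chin et al., 2013, Jacobs et al., 2019].
- Interior point methods depend logarithmically on the tolerance, but their cost is far from linear in the number of pixels [Goldfarb and Yin, 2005].

Anisotropic TV does not have this difficulty. Its proximal operator is a network flow problem [Hochbaum, 2001, Chambolle and Darbon, 2009], and convex flows can be computed to high accuracy in almost linear time [Chen et al., 2022]. Li and Wang [2026] obtained a linearly convergent inner loop for a class of polyhedral regularizers, which does not include isotropic TV.

We explain this gap. Problem (2) is complete for linear programs with local constraints on a grid (Theorems 1 and 2). In particular, a nearly linear time solver for (2) would solve dense linear programs in nearly linear time (Corollary 1). The same reduction gives a lower bound for the usual inner solvers that needs no complexity assumption (Theorem 3 and Corollary 3).

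The closest earlier work is that of Kyng and Zhang [2017]. They proved that "TV matrices", which model the Newton systems of interior point methods for isotropic TV, are as hard as general linear systems. That result concerns a subroutine of one algorithm, and it encodes the instance in a freely chosen weighted graph. Ours concerns problem (2) itself, on the unweighted planar grid, where only $\mathbf Y$ can be chosen. It also captures inequalities. Reductions from linear programming are known for other problems, including two-commodity flow [Ding et al., 2022] and the local marginal polytope [Průša and Werner, 2015].

## 2 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $N$ for the number of pixels. Tolerances lie in $(0,1/2)$. The *stencil* of a pixel $v=(i,j)$ consists of $v$, its lower neighbor $(i+1,j)$ and its right neighbor $(i,j+1)$. As in Zhou and Pan [2022],

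$$(\nabla\mathbf X)_v=(X_{ij}-X_{i+1,j},\;X_{ij}-X_{i,j+1}),\qquad \mathrm{TV}(\mathbf X)=\sum_v\|(\nabla\mathbf X)_v\|,$$

where a difference that leaves the image is zero. We use $\|\nabla\mathbf X\|^2\le8\|\mathbf X\|^2$ and $\|(\nabla\mathbf X)_v\|\le\sqrt3\|\mathbf X\|$.

**Definition 1.** *An image $\mathbf X$ is $\xi$-suboptimal if $Q(\mathbf X;\mathbf Y)\le\min Q(\cdot\,;\mathbf Y)+\xi$.*

**Definition 2.** *A grid program of size $m\times n$ and width $w$ is defined on an $m\times n$ array of squares. Each side carries $w$ variables in $[-1,1]$, shared by the squares that contain it. Each square carries at most $w$ inequalities $\sum_ja_jx_j\le\beta$ in the variables of its four sides, with $a_j,\beta\in[-1,1]$. An $\epsilon$-solution assigns values in $[-1,1]$ that violate each inequality by at most $\epsilon$.*

Solving a grid program means finding an $\epsilon$-solution whenever the program is feasible. Equations are written as pairs of inequalities.

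**Definition 3.** *A gate with parameter $\alpha\in[-1,1]$ on an ordered triple $(u,\ell,t)$ is the constraint*

$$u\ge\ell,\qquad t=\alpha u+(1-\alpha)\ell.$$

Equivalently, the triple is a constant vector plus a nonnegative multiple of $(1,0,\alpha)$. If its entries occupy one stencil, in any order, the gate says exactly that the discrete gradient lies on a certain ray. We call the unit vector of this ray the *direction* of the gate.

## 3 LINEAR PROGRAMMING WITH ONE INEXACT PROXIMAL STEP

For a unit vector $\mathbf p$, the function $\|\mathbf z\|-\langle\mathbf p,\mathbf z\rangle$ is nonnegative and vanishes only on the ray $\mathbb R_+\mathbf p$. The input $\mathbf Y$ can supply such a linear term at every stencil, so TV can enforce gates. Large jumps in the image switch off the stencils that we do not need. Algorithm 1 summarizes the reduction, and all proofs are in the Appendix.

---

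**Algorithm 1** Solving a Grid Program by Denoising

1. **Input:** a grid program and a tolerance $\epsilon$.
2. Construct $\mathbf U,\mathbf P,\mathbf B$ as in Sections 3.1 and 3.2.
3. Let $\tau$ be the largest power of two below $c_0\epsilon^2N^{-14}$, where $c_0$ is a small absolute constant.
4. Set $\mathbf Y\leftarrow\mathbf U+\nabla^\top\mathbf P+\tau\mathbf B$, rounding each entry to within $\tau^2/N$.
5. Obtain a $\tau^3$-suboptimal $\mathbf X$ for (2), and set $\mathbf V\leftarrow(\mathbf X-\mathbf U)/\tau$.
6. Read the value of each label from its representative pixel in $\mathbf V$.
7. **Output:** for each variable with label $z$ and level $h$, the number $\frac{z-o}{e-o}-2h$, clipped to $[-1,1]$.

---

### 3.1 A PLANAR CIRCUIT OF GATES

Let $q=4w$. Add the bounds $\pm x_j\le1$ to each square, and pad its list to exactly $9w$ inequalities with trivial ones.

**Labels.** Classify the sides by their orientation and the parity of their grid line. Every square has one side of each class. We can therefore give each variable a *level* in $\{1,\dots,q\}$ so that the levels within a square are distinct.

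There are two global labels $o$ and $e$, with intended values $0$ and $1$. A variable $x$ of level $h$ has a label $z$ with intended value $2h+x$. The order of these intended values within a square is known without knowing the variables.

**Inequalities.** Consider an inequality $\sum_{j=1}^qa_jx_j\le\beta$, where $x_j$ has label $z_j$ and level $h_j$. Put $z_0=e$ and

$$a_0=-\beta-2\sum_{j=1}^qh_ja_j,\qquad\gamma=\frac1{2(2q+1)(q+1)^2},\qquad W_j=1+\gamma\sum_{i=0}^ja_i.$$

Let $s_{-1}=o$ and introduce new labels $s_0,\dots,s_q$. For $j=0,\dots,q$, place a gate with parameter $\gamma a_j/W_j$ on $(z_j,s_{j-1},s_j)$. With $W_{-1}=1$, its equation is

$$W_j(s_j-o)=W_{j-1}(s_{j-1}-o)+\gamma a_j(z_j-o).\tag{3}$$

A final gate with parameter $0$, on $o$, $s_q$ and a new unused label, imposes $o\ge s_q$.

**Drawing.** Each square becomes a tile, and all tiles use the same drawing. A rectangle inside the tile contains vertical wires labeled $o,z_0,\dots,z_q,o$. Each inequality has its own horizontal line between the two $o$ wires. On that line, the gate producing $s_j$ sits just left of the wire $z_j$ and is joined to it by a short branch. The wire $s_j$ then crosses $z_j$. The final gate comes last, with a stub for its unused label.

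Each side of the tile has terminals for $o$, $e$ and its $w$ variables, aligned with those of the adjacent tile. Outside the rectangle, connect every terminal to a vertical wire with the same label, and connect the two $o$ wires. Use axis-parallel paths in general position with $O(1)$ bends each.

**Crossings.** At every crossing the order of the two intended values is known (Lemma 2). Cut both wires there, leaving ends $u,u'$ of the higher wire and $\ell,\ell'$ of the lower wire. Put a new wire $t$ in the center. In three of the four quadrants, place gates with parameter $1/2$ on

$$(u,\ell,t),\qquad(u',\ell,t),\qquad(u,\ell',t).\tag{4}$$

This arrangement is planar and forces $u'=u$ and $\ell'=\ell$. It is a real-valued version of the classical exclusive-or crossover; see McColl [1981].

From now on, a wire is a connected piece of the drawing after the gates are removed. Before the replacement (4), a tile uses $O(w)$ distinct coordinates on each axis. After a constant refinement, the planar circuit therefore lies on a lattice with $\Theta(w)$ lines per tile in each direction. By bending wires locally, we let every gate be entered from the west, north and east.

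### 3.2 THE INPUT IMAGE

Magnify the lattice by ten and regard each wire as a union of pixel paths. At a gate, with local coordinates $(0,0)$, end the northern path at $(-1,0)$ and the eastern path at $(0,1)$. End the western path with the pixels $(0,-3),(1,-3),(1,-2),(1,-1)$. Then thicken each wire to the union of the stencils of its path pixels. Near a gate the result is as follows, with the gate stencil in capitals.

```
. . . . . n n . .
. . . . . n n . .
w w w w . N E e e
w w w w w W e e e
. . w w w . . . .
```

Pixels in wires are *active*. Surround the image by an inactive frame. The picture shows that a stencil with three active pixels either lies in one wire or is a gate stencil.

Let $\mathbf U$ be $0$ on active pixels and $1$ elsewhere, and define

$$\mathbf P_v=\begin{cases}(\nabla\mathbf U)_v/\|(\nabla\mathbf U)_v\|&\text{if }(\nabla\mathbf U)_v\ne\mathbf 0,\\ \text{the direction of the gate}&\text{if the stencil of }v\text{ is a gate stencil},\\ \mathbf 0&\text{otherwise.}\end{cases}$$

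Choose any representative pixel for each label. Let $\mathbf B$ be $1$ at the representative of $e$, $-1$ at that of $o$, and $0$ elsewhere.

## 4 COMPLEXITY ANALYSIS

Section 4.1 describes the suboptimal solutions for these inputs. Section 4.2 gives the equivalence with grid programs, and Section 4.3 gives the unconditional bounds.

### 4.1 PROPERTIES OF SUBOPTIMAL IMAGES

Define the cone

$$\mathcal K\stackrel{\text{def}}{=}\{\mathbf V:(\nabla\mathbf V)_v\in\mathbb R_+\mathbf P_v\text{ whenever }(\nabla\mathbf U)_v=\mathbf 0\}.$$

Its elements are constant on wires and satisfy all gates. The first lemma shows that denoising finds an approximate element of $\mathcal K$ that separates $e$ from $o$.

**Lemma 1.** *Suppose that some $\mathbf V^\circ\in\mathcal K$ has $\langle\mathbf B,\mathbf V^\circ\rangle=1$ and $\|\mathbf V^\circ\|\le R$, where $R\ge1$. Let $0<\tau\le1/(400R^2)$ and $\|\mathbf Y-\mathbf U-\nabla^\top\mathbf P-\tau\mathbf B\|\le\tau^2$. If $\mathbf U+\tau\mathbf V$ is $\tau^3$-suboptimal, then*

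$$\langle\mathbf B,\mathbf V\rangle\ge\frac1{128R^2},\qquad\operatorname{dist}\big((\nabla\mathbf V)_v,\mathbb R_+\mathbf P_v\big)\le5\sqrt\tau\quad\text{whenever }(\nabla\mathbf U)_v=\mathbf 0.$$

**Lemma 2.** *The circuit of Section 3.1 is well defined. If the grid program is feasible, then $\mathbf V^\circ$ as in Lemma 1 exists with $R=(2q+1)\sqrt N$.*

See Appendices A.1 and A.2 for the proofs.

### 4.2 EQUIVALENCE WITH GRID PROGRAMS

**Theorem 1.** *Algorithm 1 returns an $\epsilon$-solution of every feasible grid program of size $m\times n$ and width $w$. It makes one call to (2), with tolerance $(\epsilon/N)^{O(1)}$, on an image of size $O(wm)\times O(wn)$. The entries of this image lie in $[-5,5]$ and have $O(\log(N/\epsilon))$ bits. The remaining work is $O(N)$ arithmetic operations and square roots at that precision. For fixed $m,n,w,\epsilon$, the entries in a tile depend only on the inequalities of its square.*

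See Appendix B.1 for the proof. A dense system can be written as a grid program of constant width, which gives the following (Appendix B.2).

**Corollary 1.** *Let $\mathbf A\in[-1,1]^{m\times n}$ and $\mathbf b\in[-1,1]^m$, and suppose $\mathbf A\mathbf x\le\mathbf b$ has a solution in $[-1,1]^n$. One call to (2) on an $O(m)\times O(n)$ image, with tolerance $(\epsilon/mn)^{O(1)}$, gives $\mathbf x\in[-1,1]^n$ with $\mathbf A\mathbf x\le\mathbf b+\epsilon\mathbf 1$. Hence, for $a\ge1$, a solver for (2) with running time $N^a\log^{O(1)}(N/\xi)$ solves all such systems in time $(mn)^a\log^{O(1)}(mn/\epsilon)$.*

**Remark 1.** *For $m=n$, the fastest linear programming methods known to us cost at least as much as matrix multiplication; see Cohen et al. [2019]. A nearly linear time proximal operator would give nearly quadratic time, which to our knowledge is open even for dense linear equations.*

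The reduction also has a converse (Appendix B.3).

**Theorem 2.** *For $\mathbf Y\in[-5,5]^{m\times n}$, a $\xi$-suboptimal image can be found by solving $O(\log(N/\xi))$ grid programs of size $m\times n$ and width $O(\log(N/\xi))$, with tolerance $(\xi/N)^{O(1)}$. The remaining work is $N\log^{O(1)}(N/\xi)$.*

Theorems 1 and 2 together show that the two problems have the same exponent.

**Corollary 2.** *Let $a\ge1$. Problem (2) with entries in $[-5,5]$ is solvable in time $N^a\log^{O(1)}(N/\xi)$ if and only if grid programs are solvable in time $(mn)^a\,w^{O(1)}\log^{O(1)}(mn/\epsilon)$.*

### 4.3 UNCONDITIONAL LOWER BOUNDS

Give the left and right halves of $\mathbf Y$ to two processors with unlimited computing power and shared randomness. They exchange messages, and each must then output its half of $\mathbf X$. Either processor may, for example, solve any subproblem on its own half exactly.

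**Theorem 3.** *There is an absolute constant $C$ with the following property. For all sufficiently large $r$ and all $b\ge r^2$, there is a family of images with $O(r^3\log b)$ rows, $O(rb)$ columns and $O(\log N)$-bit entries in $[-5,5]$. Any protocol that uses messages of $b$ bits, and finds an $N^{-C}$-suboptimal image with probability at least $2/3$ on each member of the family, needs at least $r-1$ messages.*

The proof, in Appendix C.2, encodes pointer chasing [Nisan and Wigderson, 1993] in a grid program. The pointers are represented by nearly orthogonal vectors. This keeps the interface short and prevents errors from growing along the chain.

We now turn Theorem 3 into an iteration bound by simulating algorithms across the interface, as is done in distributed computing [Das Sarma et al., 2012].

**Definition 4.** *A Laplacian method keeps a memory at each pixel $v$, which initially holds $Y_v$ and finally holds $X_v$. Computation within a pixel is unrestricted, and shared randomness is allowed. A word is a fixed-point number with $\Lambda$ bits on each side of the point, where $\log N\le\Lambda\le\log^{O(1)}N$. A step is one of the following.*

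1. *Each pixel passes a word to each of its four neighbors.*
2. *The sum or maximum of one word per pixel is sent to all pixels.*
3. *The pixels supply words defining a positive definite system $(\mathbf L+\mathbf D)\mathbf x=\mathbf y$, where $\mathbf L$ is a grid Laplacian with nonnegative weights and $\mathbf D$ is a nonnegative diagonal matrix. Each pixel receives its coordinate of $\mathbf x$ to within $2^{-\Lambda}$. The method must work for every answer of this accuracy.*

**Corollary 3.** *On an infinite sequence of image sizes, every Laplacian method that finds an $N^{-C}$-suboptimal image with probability at least $2/3$ needs $N^{1/7}/\log^{O(1)}N$ steps in the worst case.*

See Appendix C.3 for the proof.

**Remark 2.** *At polylogarithmic precision, Definition 4 covers dual projection and its accelerated form [Chambolle, 2004, Beck and Teboulle, 2009], primal-dual methods [Chambolle and Pock, 2011, Jacobs et al., 2019] and block coordinate descent over a constant number of color classes. It also covers split Bregman with accurate linear solves [Goldstein and Osher, 2009] and reweighted least squares [Vogel and Oman, 1996, Chin et al., 2013]. It does not cover direct factorization of the Newton systems of (2), which are not Laplacian.*

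**Remark 3.** *Take $g(\mathbf X)=\frac12\|\mathbf X-\mathbf Y\|^2$ and $\lambda=1$ in (1). A whole run of Euclidean linear coupling with any of these inner solvers is itself a Laplacian method. Corollary 3 therefore bounds its total number of steps, for every error schedule and warm start, although $g$ has condition number one.*

## 5 CONCLUSION

Computing the proximal operator of isotropic TV to high accuracy is equivalent to linear programming on a grid, and it is at least as hard as dense linear programming. For Laplacian methods, strong convexity of the subproblem cannot give a linear rate independent of the image size.

These are worst-case results for the forward-difference discretization. The tolerances are inverse polynomials of large degree, which we have not optimized, so the results do not restrict fast denoising at moderate accuracy. We do not claim that the exponent $1/7$ is sharp.

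## APPENDIX

## A PROOFS FOR SECTION 4.1

### A.1 PROOF OF LEMMA 1

Write $\mathbf Y=\mathbf U+\nabla^\top\mathbf P+\tau\mathbf B'$ with $\|\mathbf B'-\mathbf B\|\le\tau$. Then $\|\mathbf B'\|\le3/2$ and $\langle\mathbf B',\mathbf V^\circ\rangle\ge3/4$. Let

$$D_v(\mathbf X)=\|(\nabla\mathbf X)_v\|-\langle\mathbf P_v,(\nabla\mathbf X)_v\rangle\ge0.$$

Since $\mathrm{TV}(\mathbf U)=\langle\mathbf P,\nabla\mathbf U\rangle$, expanding the square gives

$$\Phi(\mathbf V)\stackrel{\text{def}}{=}\frac{Q(\mathbf U+\tau\mathbf V;\mathbf Y)-Q(\mathbf U;\mathbf Y)}{\tau^2}=\frac12\|\mathbf V\|^2-\langle\mathbf B',\mathbf V\rangle+\frac1{\tau^2}\sum_vD_v(\mathbf U+\tau\mathbf V).\tag{5}$$

We evaluate (5) at $t\mathbf V^\circ$ with $t\ge0$. The terms with $(\nabla\mathbf U)_v=\mathbf 0$ vanish because $\mathbf V^\circ\in\mathcal K$. For the others, $\mathbf a=(\nabla\mathbf U)_v$ has norm at least one, and for every $\mathbf z$,

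$$\|\mathbf a+\mathbf z\|\le\frac{\|\mathbf a+\mathbf z\|^2+\|\mathbf a\|^2}{2\|\mathbf a\|}=\langle\mathbf P_v,\mathbf a+\mathbf z\rangle+\frac{\|\mathbf z\|^2}{2\|\mathbf a\|}.$$

These terms contribute at most $\frac12t^2\|\nabla\mathbf V^\circ\|^2\le4t^2R^2$. Hence

$$\min\Phi\le\min_{t\ge0}\Big(\frac92R^2t^2-\frac34t\Big)=-\frac1{32R^2}.$$

For the given $\mathbf V$, we get $\Phi(\mathbf V)\le-1/(32R^2)+\tau\le-1/(64R^2)$. By (5),

$$\|\mathbf V\|\le3,\qquad\langle\mathbf B',\mathbf V\rangle\ge\frac1{64R^2},\qquad\sum_vD_v(\mathbf U+\tau\mathbf V)\le\frac{\tau^2}2\|\mathbf B'\|^2\le2\tau^2.$$

Thus $\langle\mathbf B,\mathbf V\rangle\ge1/(64R^2)-3\tau\ge1/(128R^2)$.

Now let $(\nabla\mathbf U)_v=\mathbf 0$ and $\mathbf z=(\nabla\mathbf V)_v$. Homogeneity gives $D_v(\mathbf V)\le2\tau$. If $\mathbf P_v=\mathbf 0$, this says $\|\mathbf z\|\le2\tau$. Otherwise $\|\mathbf P_v\|=1$, and

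$$\big\|\mathbf z-\|\mathbf z\|\mathbf P_v\big\|^2=2\|\mathbf z\|D_v(\mathbf V)\le12\sqrt3\,\tau\le25\tau.\qquad∎$$

### A.2 PROOF OF LEMMA 2

The levels in a square are $1,\dots,q$, so $\sum_{j=0}^q|a_j|\le(q+1)^2$. Therefore $W_j\in[1/2,3/2]$, and all gate parameters lie in $[-1,1]$.

Take any values of the variables in $[-1,1]$. Give $o$, $e$ and the labels $z$ their intended values, and define $s_j$ by (3). Since $1\le z_j\le2q+1$, we have $|W_js_j|\le1/2$. Hence $|s_j|\le1\le z_i$ for all $i,j$.

This verifies the order condition in each gate (3), and it determines the order at each crossing inside a rectangle. The other crossings involve only $o,z_0,\dots,z_q$ of one square. There $o\le e\le z_j$, and the remaining order is that of the levels. Each crossover (4) is satisfied by giving $t$ the average of the two values.

If the variables are feasible, then $W_qs_q=\gamma(\sum_{j\ge1}a_jx_j-\beta)\le0$. So the final gates hold too, with the unused label equal to $s_q$.

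Let $\mathbf V^\circ$ take these values on the wires and zero on inactive pixels. A stencil on which $\mathbf U$ is constant is entirely inactive, lies in one wire, or is a gate stencil. Hence $\mathbf V^\circ\in\mathcal K$. Its entries have magnitude at most $2q+1$, and $\langle\mathbf B,\mathbf V^\circ\rangle=1$. ∎

## B PROOFS FOR SECTION 4.2

### B.1 PROOF OF THEOREM 1

We have $N\ge q^2$, so Lemmas 1 and 2 apply when $c_0$ is small. Put $\eta=5\sqrt\tau$.

The stencils of consecutive path pixels overlap, and $\|(\nabla\mathbf V)_v\|\le\eta$ on each of them. Thus $\mathbf V$ varies by $O(N\eta)$ on a wire. At a gate stencil, changing the lower and right pixels by at most $\eta$ makes the gate hold exactly. So its equation and its inequality hold up to $O(\eta)$.

Subtracting the equations in (4) shows that a value changes by $O(N\eta)$ through a crossover. All wires with the same label are connected through at most $N$ crossovers. Hence every pixel with a given label agrees with its representative up to $O(N^2\eta)$.

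Let each label now denote the value of $\mathbf V$ at its representative. Summing (3) and using the final gate, we obtain for every inequality

$$\gamma\sum_{j=0}^qa_j(z_j-o)\le O(qN^2\eta).$$

Lemma 1 gives $e-o\ge1/(128R^2)=\Omega(1/(q^2N))$. The unclipped outputs therefore satisfy

$$\sum_{j=1}^qa_jx_j-\beta=\frac{\sum_{j=0}^qa_j(z_j-o)}{e-o}\le O(q^6N^3\eta).$$

This includes the inequalities $\pm x_j\le1$, so clipping moves each variable by $O(q^6N^3\eta)$. After clipping, every violation is $O(q^7N^3\eta)=O(N^7\sqrt\tau)$. This is at most $\epsilon$ for small $c_0$.

The entries of $\nabla^\top\mathbf P$ have magnitude at most $2+\sqrt2$, so those of $\mathbf Y$ lie in $[-5,5]$. The size and work bounds follow from the construction. Finally, the inequalities affect only the directions of the gates (3), whose stencils lie inside their own tile. ∎

### B.2 PROOF OF COROLLARY 1

Put a copy of $x_j$ on each horizontal side in column $j$, and equate consecutive copies. Put variables $\sigma_{i0},\dots,\sigma_{in}$ on the vertical sides in row $i$, and impose

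$$\sigma_{i0}=0,\qquad\sigma_{ij}=\sigma_{i,j-1}+A_{ij}x_j/n,\qquad\sigma_{in}\le b_i/n,$$

using the local copy of $x_j$. This is a feasible grid program of constant width. In an $\epsilon'$-solution, the top copies violate $\mathbf A\mathbf x\le\mathbf b$ by at most $n(m+n+2)\epsilon'$. Apply Theorem 1 with $\epsilon'=\epsilon/(n(m+n+2))$. ∎

### B.3 PROOF OF THEOREM 2

Clipping to $[-5,5]$ increases neither term of (2), so the minimizer has entries in this interval. Also $0\le\min Q\le13N$. For $\theta\in[0,13N]$, the condition $Q(\mathbf X;\mathbf Y)\le\theta$ is expressed by

$$\|(\nabla\mathbf X)_v\|\le t_v,\qquad\|(X_v-Y_v,\;u_v-\tfrac12)\|\le u_v+\tfrac12,\qquad\sum_v(t_v+u_v)\le\theta.$$

Give each pixel a square, copy $X_v$ to its sides, and accumulate the sum along a path through all squares.

We replace each constraint $\|(x_1,x_2)\|\le t$ by the system of Ben-Tal and Nemirovski [2001]. With $\phi_j=\pi/2^{j+1}$ and $j=1,\dots,\nu$, it reads

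$$y_0\ge|x_1|,\qquad z_0\ge|x_2|,\qquad y_\nu\le t,\qquad z_\nu\le y_\nu\tan\phi_\nu,$$
$$y_j=y_{j-1}\cos\phi_j+z_{j-1}\sin\phi_j,\qquad z_j\ge|z_{j-1}\cos\phi_j-y_{j-1}\sin\phi_j|.$$

Every point of the cone extends to a solution. Indeed, if all the bounds involving absolute values are tight, then $(y_j,z_j)$ keeps its length and has angle in $[0,\phi_j]$. Conversely, if the system holds up to $\delta$, this length falls by $O(\delta)$ per stage. So $\|(x_1,x_2)\|\le t/\cos\phi_\nu+O(\nu\delta)$.

Store the auxiliary variables of a square on one of its sides. All variables can be bounded by $O(N)$, so rescaling gives a grid program of width $O(\nu)$. Round its coefficients to within $\epsilon$ and relax the inequalities by the resulting error. The program is feasible if $\min Q\le\theta$. Any $\epsilon$-solution gives

$$Q(\mathbf X;\mathbf Y)\le\theta+(N\nu)^{O(1)}(\epsilon+4^{-\nu}).$$

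Choose $\nu=O(\log(N/\xi))$ and $\epsilon=(\xi/N)^{O(1)}$ so that the last term is at most $\xi/2$. If the solver does not return an $\epsilon$-solution within its time bound, then $\min Q>\theta$. Bisection on $\theta$ to precision $\xi/2$ completes the proof. ∎

## C PROOFS FOR SECTION 4.3

### C.1 POINTER CHASING

Let $r$ be large, $b\ge r^2$ and $M=24rb$. Let $f_1,\dots,f_r:[M]\to[M]$ be independent uniformly random tables. The left processor holds the odd tables, and the right processor holds the even ones. Put $\pi_0=1$ and $\pi_t=f_t(\pi_{t-1})$.

**Lemma 3.** *For a deterministic protocol with at most $r-1$ messages of $b$ bits, any prediction of $(\pi_1,\dots,\pi_r)$ from the transcript is correct with probability less than $1/2$.*

This is a layered form of a known bound. We adapt the argument of Mao et al. [2025], which uses the density-restoring partition of Göös et al. [2017].

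*Proof.* We refine the transcript so that, conditionally, the two inputs are independent and each is uniform on a set $S$ with the following property. Some table entries are declared *fixed* and are constant on $S$. Any $j$ of the remaining *free* entries take any prescribed values with probability at most $(2/M)^j$. Define the deficiency of $S$ as $\log_2(M^{\#\text{free}}/|S|)$. It is nonnegative and initially zero.

The *front* is the largest $t$ for which the entries $f_1(\pi_0),\dots,f_t(\pi_{t-1})$ are all fixed. If the speaker owns $f_{t+1}$, we append $\pi_{t+1}$ to the message. Conditioning on the extended message replaces the speaker's set by a subset $S'$. It raises the expected deficiency by at most $b+\log_2M$.

Next we partition $S'$ greedily and reveal the piece containing the input. In the current remainder $S''$, choose a maximal set $J$ of free entries, possibly empty, that has an assignment of probability at least $(2/M)^{|J|}$. Split off the inputs with this assignment, and declare $J$ fixed on that piece. Maximality restores the required property. It also ensures that an appended entry becomes fixed.

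The deficiency of the piece exceeds that of $S'$ by at most $\log_2(|S'|/|S''|)-|J|$. The average of the logarithm over the pieces is at most $\int_0^1\log_2(1/x)\,dx<2$. Since deficiency is nonnegative, the final number $F$ of fixed entries satisfies

$$\mathbb EF\le r(b+\log_2M+2)\le3rb.$$

The front moves from $t$ only when the owner of $f_{t+1}$ speaks, and then it always moves. It moves by more than one only if $\pi_{t+1}$ indexes a fixed entry of $f_{t+2}$. That table belongs to the other processor, so its fixed entries do not change during this message. The conditional probability of such a jump is therefore at most $2/M$ times their number.

Each table is charged at most once. Hence the probability of any jump is at most $2\,\mathbb EF/M\le1/4$. Without a jump, the final front is below $r$. The next pointer is then a free entry, which can be predicted with probability at most $2/M$. The total success probability is at most $1/4+2/M<1/2$. ∎

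### C.2 PROOF OF THEOREM 3

**Encoding.** Let $d=\lceil4r^2\ln M\rceil$. By Hoeffding's inequality and a union bound, there are $M$ vectors in $\{\pm1\}^d$ whose pairwise inner products have magnitude at most $d/r$. Prefix each with a coordinate equal to $1$, obtaining $\mathbf c_1,\dots,\mathbf c_M$. The linear functions

$$\varphi_i(\mathbf y)=y(0)-\frac1d\sum_{l=1}^dc_i(l)\,y(l)$$

satisfy $\varphi_i(\mathbf c_i)=0$, and $|\varphi_i(\mathbf c_j)-1|\le1/r$ for $j\ne i$. Consider the constraints $\mathbf y^0=\mathbf c_1$ and, for $t=1,\dots,r$,

$$\boldsymbol\mu^t\ge\mathbf 0,\qquad\mathbf y^{t-1}=\sum_{i=1}^M\mu^t_i\mathbf c_i,\qquad\mathbf y^t=\sum_{i=1}^M\mu^t_i\mathbf c_{f_t(i)}.\tag{6}$$

They are satisfied by $\mathbf y^t=\mathbf c_{\pi_t}$, with $\boldsymbol\mu^t$ the indicator vector of $\pi_{t-1}$.

**Layout.** Use $2M$ columns and $r+1$ blocks of $d+1$ rows. The coordinates of $\mathbf y^t$ lie on the central vertical line in block $t$. System (6) for index $t$ occupies blocks $t-1$ and $t$, on the left if $t$ is odd and on the right if $t$ is even. These regions are disjoint.

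Within its region, each $\mu_i^t$ is copied along one column, and the sums are accumulated along the rows toward the center. At the solution above, all partial sums lie in $[-1,1]$. We obtain a feasible grid program of constant width in which each half depends only on its owner's tables.

**Stability.** Take an $\epsilon$-solution, and let $\mu_i^t$ be the positive part of one of its copies. Then $\mathbf y^0=\mathbf c_1$ and the equations (6) hold up to $\delta=O(Md\epsilon)$ in each coordinate. Put $\rho_t=\sum_{i\ne\pi_{t-1}}\mu_i^t$. We have $\varphi_{\pi_0}(\mathbf y^0)\le2\delta$ and

$$\Big(1-\frac1r\Big)\rho_t\le\varphi_{\pi_{t-1}}(\mathbf y^{t-1})+2\delta,\qquad\varphi_{\pi_t}(\mathbf y^t)\le\Big(1+\frac1r\Big)\rho_t+2\delta.$$

Since $\big(\frac{r+1}{r-1}\big)^r\le9$, it follows that $\rho_t=O(r\delta)$ for all $t$. The zeroth coordinates give $|\sum_i\mu_i^t-1|=O(r\delta)$. Hence $\|\mathbf y^t-\mathbf c_{\pi_t}\|_\infty=O(r\delta)$. If $\epsilon$ is a small constant multiple of $1/(rMd)$, this is less than one, and the signs of $\mathbf y^t$ determine $\pi_t$.

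**Reduction.** Apply Theorem 1. The image has $\Theta(rd)=O(r^3\log b)$ rows and $\Theta(M)=O(rb)$ columns. Since $1/\epsilon=O(N)$, tolerance $N^{-C}$ suffices for an absolute constant $C$. By the last statement of Theorem 1, each processor can build its half of $\mathbf Y$ without communication.

Choose the representatives of $o$, $e$ and all variables on the central line in the left half. From its half of a suboptimal image, the left processor then recovers all the pointers. It can announce them in one more message, because $r\lceil\log_2M\rceil\le b$.

A denoising protocol with at most $r-2$ messages would thus reveal all pointers with probability at least $2/3$ using at most $r-1$ messages. Fixing its random choices contradicts Lemma 3. ∎

### C.3 PROOF OF COROLLARY 3

Let the image have $k$ rows. We show that the two processors can simulate any step with $O(\Lambda)$ messages of $O(k\Lambda)$ bits. This is immediate for the first two kinds of step.

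Consider a Laplacian solve. All nonzero weights lie in $[2^{-\Lambda},2^\Lambda]$, and every connected component contains a positive entry of $\mathbf D$. Summing differences along a path to that entry shows that the smallest eigenvalue is at least $2^{-\Lambda}/N^2$. The largest is $O(2^\Lambda)$.

After exchanging the weights at the interface, the processors eliminate all unknowns except those in the first column of the right half. This leaves a system

$$(\mathbf S_1+\mathbf S_2)\mathbf x=\mathbf y_1+\mathbf y_2$$

in $k$ unknowns. The left processor knows $\mathbf S_1,\mathbf y_1$, and the right processor knows $\mathbf S_2,\mathbf y_2$. Each $\mathbf S_i$ is a Laplacian plus a nonnegative diagonal, because Schur complements preserve this form. The sum $\mathbf S=\mathbf S_1+\mathbf S_2$ satisfies the same eigenvalue bounds as the original matrix.

By Batson et al. [2012], every Laplacian $\mathbf L$ on $k+1$ vertices admits a Laplacian $\widetilde{\mathbf L}$ with $O(k)$ edges and $\mathbf L\preceq\widetilde{\mathbf L}\preceq2\mathbf L$. The left processor applies this to $\mathbf S_1$, treating the diagonal part as edges to an extra vertex. It rounds the weights upward to $O(\Lambda)$ bits and sends the result $\widetilde{\mathbf S}_1$. The right processor now knows $\mathbf H=\widetilde{\mathbf S}_1+\mathbf S_2$, which satisfies $\mathbf S\preceq\mathbf H\preceq3\mathbf S$. The iteration

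$$\mathbf x\leftarrow\mathbf x+\mathbf H^{-1}\big[(\mathbf y_1-\mathbf S_1\mathbf x)+(\mathbf y_2-\mathbf S_2\mathbf x)\big]$$

contracts the error by a factor $2/3$ in the $\mathbf H$-norm, and it sends one vector in each direction. By the eigenvalue bounds, $O(\Lambda)$ iterations with $O(\Lambda)$-bit entries suffice. Local back-substitution then gives every coordinate to within $2^{-\Lambda}$.

Finally, apply Theorem 3 with $b=\lceil r^3\log^ar\rceil$, where the constant $a$ is large enough for the simulated messages to fit. Then $N\le r^7\log^{O(1)}r$ and $\log N=\Theta(\log r)$. A method with $T$ steps gives a protocol with $O(T\Lambda)$ messages. Therefore $T=\Omega(r/\Lambda)\ge N^{1/7}/\log^{O(1)}N$. ∎
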